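\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\usepackage[T1]{fontenc}
\usepackage{palatino,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\eye}{\mathbbm{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathrm{error}}
\newcommand{\wn}[1]{\|#1\|_{\omega}}

\allowdisplaybreaks[2]

\begin{document}

\title{Deconstruction and conditional erasure by hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma [arXiv:1903.11291] states that deconstruction and conditional erasure
of a finite-dimensional state $\rho^{ABR}$ can be done without an ancilla, with
exponentially small error, at rates arbitrarily close to $I(A;R|B)$. We give an
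elementary proof for all rates above $\max\{I(A;R|B),-H(A|BR)\}$, using a random
hash, a polar decomposition and two variance estimates. This yields his
statement whenever $H(A|B)\geqslant 0$, and for every state if a maximally mixed
ancilla is allowed. Some such condition is needed: we show that the unrestricted
statement is false for both protocols.
\end{abstract}

Berta \emph{et al} \cite{bbmw-prl,bbmw-pra} introduced deconstruction and
conditional erasure. In both protocols, random unitaries on $AB$ remove
correlations of $A$ from a state $\rho^{ABR}$ and leave the marginal on $BR$
almost intact. Allowing an ancilla, they showed that the optimal rate of
randomness is $I(A;R|B)$. The main result of Sharma
\cite[Theorem 2]{sharma-comment} asserts that no ancilla is needed, and that the
error decays exponentially, at a family of R\'enyi rates approaching $I(A;R|B)$.

These are the two achievability proofs known to us. The first invokes quantum
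state redistribution (QSR) with a unitary encoder \cite{devetak-yard,ye-bai-wang}.
The second purifies the state and applies a R\'enyi decoupling theorem twice.
That theorem is proved in \cite{sharma-galore} from Haar second moments,
pinching and two inequalities of Hayashi. The second proof also needs an estimate
for Heisenberg-Weyl mixtures, entropic duality and a version of Uhlmann's theorem.
Sharper decoupling bounds are now available
\cite{berta-cheng-yao,regula-tomamichel}, but substituting one for another leaves
this structure in place.

We argue directly. A random hash of the basis of $A^n$, with random phases,
erases $A^n$ \emph{exactly} on average. If its range has somewhat more than
$2^{nH(A|B)}$ elements, it acts on the state almost as a unitary on $A^nB^n$ does.
Independent samples of that unitary form the protocol. The construction uses
neither a decoupling theorem nor QSR, and it needs no purification or Haar
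integral. Beyond linear algebra, its only input is Hoeffding's inequality for real
random variables.

The statement in \cite{sharma-comment} needs a correction. Let $AB$ be a Bell
pair and let $R$ be trivial, so that $I(A;R|B)=0$. A mixture of $M$ unitaries
turns $n$ copies into a state of rank at most $M$. Conditional erasure requires
this state to be close to some $\tau^{A^n}\otimes\eye^{B^n}/2^n$, whose eigenvalues
are at most $2^{-n}$. Hence $M\geqslant(1-o(1))2^n$, and the rate is at least $1$.
Theorem~\ref{thm:main} below is the corrected statement. It includes every case
in which the bounds of \cite{sharma-comment} give exponential decay (see the
Remarks). Theorem~\ref{thm:lower}, which is not used in its proof, shows that the
correction is necessary.

All systems are finite-dimensional, logarithms are to base $2$, and identity
factors are often omitted. We write $X\cdot\sigma\equiv X\sigma X^\dag$ and, for
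operators, $|X|\equiv\sqrt{X^\dag X}$. The dimension of a system $A$ is $|A|$ and
its maximally mixed state is $\pi^A$. The trace and Hilbert-Schmidt norms are
$\|\cdot\|_1$ and $\|\cdot\|_2$. Entropies with no state indicated refer to one copy
of $\rho$, with $H(A|B)=H(AB)-H(B)$ and $I(A;R|B)=H(A|B)-H(A|BR)$. Define
\begin{equation}
r_*\equiv\max\{H(A|B),0\}-H(A|BR)=\max\{I(A;R|B),-H(A|BR)\}.
\end{equation}
For $\alpha\in(1,2]$, $\delta>0$ and a system $E$ purifying $\rho^{ABR}$, the rate
stated in \cite{sharma-comment} is
\begin{equation}\label{eq:rate}
r_n\equiv H_{\widetilde\alpha}(A|B)-H_\alpha(A|BR)
+(|E|+|B|)|R|\frac{\log(n+1)}{n}+\delta ,
\end{equation}
and we call its limit $r_\infty$. Here $H_\alpha$ is the Petz or sandwiched
conditional R\'enyi entropy, optimized or not, and
$H_{\widetilde\alpha}(A|B)=-H_\alpha(A|RE)$ is its dual. Each of these choices
satisfies $H_\alpha\leqslant H$ for $\alpha>1$, and $H_\alpha\to H$ as $\alpha\to1$
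\cite{tomamichel}. Since $-H(A|RE)=H(A|B)$, we have
\begin{equation}\label{eq:compare}
r_n\geqslant r_\infty\geqslant I(A;R|B)+\delta ,
\end{equation}
and $r_\infty\to I(A;R|B)$ as $\alpha\to1$ and $\delta\to0$. R\'enyi entropies play
no other part.

\begin{definition}[Deconstruction and conditional erasure]\label{def}
Given unitaries $U_1,\dots,U_M$ on $A^nB^n$, let
\begin{equation}
\Upsilon^{A^nB^nR^n}\equiv\frac1M\sum_{i=1}^M U_i\cdot(\rho^{ABR})^{\otimes n}.
\end{equation}
They form a $(\rho,\err,n)$ deconstruction protocol if, for some quantum channel
$\cR^{B^n\to A^nB^n}$,
\begin{equation}
\big\|\Upsilon^{A^nB^nR^n}-\cR(\Upsilon^{B^nR^n})\big\|_1\leqslant\err
\quad\text{and}\quad
\big\|\Upsilon^{B^nR^n}-(\rho^{BR})^{\otimes n}\big\|_1\leqslant\err .
\end{equation}
They form a $(\rho,\err,n)$ conditional erasure protocol if $\cR$ can be taken to
be $X\mapsto\tau^{A^n}\otimes X$ for a state $\tau^{A^n}$. The {\bf rate} is
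$(\log M)/n$. In a protocol {\bf with an ancilla}, a system in a state independent
of $A^nB^nR^n$ is first adjoined to $A^n$, and is then treated as part of it.
\end{definition}

Protocols have no ancilla unless we say so. The definition printed in
\cite{sharma-comment} takes a supremum of the distance over $\cR$. An infimum is
meant, as the proof there and the definition in \cite{bbmw-prl} show.

\begin{theorem}[Berta \emph{et al}, 2018 \cite{bbmw-prl}]\label{thm:bbmw}
When an ancilla is allowed, the infimum of the rates at which the error can tend to
zero is $I(A;R|B)$, for either protocol.
\end{theorem}

We do not use Theorem~\ref{thm:bbmw}. Its achievability half is contained in
part (b) of our main result.

\begin{theorem}\label{thm:main}
For every $\rho^{ABR}$ and $r>r_*$ there is a $\gamma>0$ such that, for all
$n\in\mathbb N$ and all integers $M\geqslant2^{nr}$, there are $(\rho,\err,n)$
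conditional erasure and deconstruction protocols with $M$ unitaries and
$\err\leqslant85\times2^{-\gamma n}$.

In particular, for $\alpha\in(1,2]$ and $\delta>0$, both protocols exist for every
$n$ with $M=\lceil2^{nr_n}\rceil$ and with error exponentially small in $n$:
\begin{itemize}
\item[(a)] without an ancilla if $r_\infty>-H(A|BR)$, which holds for all $\alpha$
and $\delta$ when $H(A|B)\geqslant0$;
\item[(b)] with a maximally mixed ancilla, for every $\rho^{ABR}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta\equiv(r-r_*)/6$ and $\omega\equiv(\rho^{ABR})^{\otimes n}$. For
$S\in\{B,AB,BR,ABR\}$, write $\omega^S\equiv(\rho^S)^{\otimes n}$ and let $P_S$ be
the spectral projector of $\omega^S$ for the interval
$[2^{-n(H(S)+\eta)},2^{-n(H(S)-\eta)}]$. Hoeffding's inequality \cite{hoeffding}
says that the average of $n$ independent variables in $[0,c]$ is farther than
$\eta$ from its mean with probability at most $2e^{-2n\eta^2/c^2}$. Apply it to
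$-\log\lambda$, where each eigenvalue $\lambda$ of $\rho^S$ is drawn with
probability $\lambda$, and $c>0$ bounds this variable for all four $S$. With
$\gamma\equiv\min\{\eta/2,\eta^2/c^2\}$ and $\varepsilon\equiv2^{1/2-\gamma n}$, we get
\begin{equation}\label{eq:typ}
\tr\,\omega(\eye-P_S)\leqslant\varepsilon^2
\qquad\text{and}\qquad 2^{1-n\eta}\leqslant\varepsilon^2 .
\end{equation}
We may assume $\varepsilon\leqslant1$, since the error never exceeds $2$.

\medskip\noindent\emph{Hashing.}
Let $\ket1,\dots,\ket N$ be an orthonormal basis of $A^n$, and let $F$ be the span
of its first
\[
d\equiv\min\big\{\lceil2^{n(H(A|B)+3\eta)}\rceil,\,N\big\}
\]
vectors. Let $h:\{1,\dots,N\}\to\{1,\dots,d\}$ be a uniformly random function if
$d<N$, and a uniformly random permutation if $d=N$. Draw $z_1,\dots,z_N$ uniformly
from $\{\pm1,\pm\mathrm i\}$, independently of each other and of $h$. Define $K$ on
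$A^n$ by
\[
K\ket a\equiv z_a\ket{h(a)} .
\]
Since $\Ex\,K\ket a\!\bra bK^\dag=\delta_{ab}\,\pi^F$, we have
\begin{equation}\label{eq:mean}
\Ex\,K\cdot\omega=\pi^F\otimes\omega^{BR}\equiv\sigma .
\end{equation}

\medskip\noindent\emph{Rounding to a unitary.}
We construct a random unitary $U$ on $A^nB^n$ such that
\begin{equation}\label{eq:round}
\|\Ex\,U\cdot\omega-\sigma\|_1\leqslant12\varepsilon .
\end{equation}
If $d=N$, take $U=K$. Otherwise $d\geqslant2^{n(H(A|B)+3\eta)}$, and we put
\[
G\equiv K^\dag K-\eye=\sum_{a\neq b}\bar z_az_b\,\delta_{h(a)h(b)}\ket a\!\bra b ,
\qquad\text{so that}\quad \Ex\,G=0 .
\]
For $a\neq b$ and $a'\neq b'$, the mean of $\bar z_az_b\bar z_{a'}z_{b'}$ vanishes
unless $(a',b')=(b,a)$, and $h(a)=h(b)$ has probability $1/d$. So every fixed
$X\geqslant0$ on $A^nB^n$ satisfies
\begin{equation}\label{eq:var}
\Ex\,GXG=\frac1d\sum_{a\neq b}\ket a\!\bra a\otimes\bra bX\ket b
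\leqslant\frac1d\,\eye^{A^n}\otimes\tr_{A^n}X .
\end{equation}
We use this for $X=LL^\dag$, where $L\equiv P_BP_{AB}$. From
$P_{AB}\leqslant2^{n(H(AB)+\eta)}\omega^{AB}$ we get
\begin{equation}\label{eq:ptrace}
\tr_{A^n}LL^\dag\leqslant2^{n(H(AB)+\eta)}P_B\,\omega^BP_B
\leqslant2^{n(H(A|B)+2\eta)}\eye\leqslant d\,\varepsilon^2\eye .
\end{equation}

For random operators consider the seminorm
$\wn{Y}\equiv(\Ex\tr\,\omega Y^\dag Y)^{1/2}$. Multiplying $Y$ on the left by a
contraction does not increase it. As $L$ is a contraction, \eqref{eq:var} and
\eqref{eq:ptrace} give
\[
\wn{L^\dag GL}^2=\tr\big[\omega L^\dag\,\Ex(GLL^\dag G)\,L\big]\leqslant\varepsilon^2 .
\]
Also, $\eye-L=(\eye-P_B)+P_B(\eye-P_{AB})$ and
$\eye-L^\dag L=(\eye-P_{AB})+P_{AB}(\eye-L)$. Hence \eqref{eq:typ} and
$\Ex K^\dag K=\eye$ give
\[
\wn{K-KL}=\wn{\eye-L}\leqslant2\varepsilon
\qquad\text{and}\qquad\wn{\eye-L^\dag L}\leqslant3\varepsilon .
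\]
Now choose a unitary $U$ with $KL=U|KL|$, by polar decomposition. Since
$(1-x)^2\leqslant(1-x^2)^2$ for $x\geqslant0$,
\begin{equation}
\wn{U-KL}=\wn{\eye-|KL|\,}\leqslant\wn{\eye-|KL|^2}
=\wn{\eye-L^\dag L-L^\dag GL}\leqslant4\varepsilon .
\end{equation}
Thus $\wn{U-K}\leqslant6\varepsilon$. Write
$U\cdot\omega-K\cdot\omega=(U-K)\omega U^\dag+K\omega(U-K)^\dag$. By the
Cauchy-Schwarz inequality and $\wn U=\wn K=1$, each term has expected trace norm at
most $6\varepsilon$. With \eqref{eq:mean}, this proves \eqref{eq:round}.

\medskip\noindent\emph{Sampling.}
Let $U_1,\dots,U_M$ be independent copies of $U$, with output $\Upsilon$. Put
\[
\omega'\equiv P_{ABR}\,\omega,\qquad
\Upsilon'\equiv\frac1M\sum_{i=1}^MU_i\cdot\omega'\leqslant\Upsilon,\qquad
\sigma'\equiv\pi^F\otimes P_{BR}\,\omega^{BR}\leqslant\sigma .
\]
Each truncation removes trace at most $\varepsilon^2$, so \eqref{eq:round} gives
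$\|\sigma-\Ex\Upsilon'\|_1\leqslant12\varepsilon+\varepsilon^2$. The rank $D$ of
$\sigma'$ is at most $d\,2^{n(H(BR)+\eta)}$, where
$d\leqslant2^{1+n(\max\{H(A|B),0\}+3\eta)}$. Moreover,
$\|\omega'\|_2^2\leqslant2^{-n(H(ABR)-\eta)}$. Variances of independent terms add,
and so
\begin{equation}\label{eq:sample}
D\,\Ex\|\Upsilon'-\Ex\Upsilon'\|_2^2\leqslant\frac{D\,\|\omega'\|_2^2}{M}
\leqslant2^{1+n(r_*+5\eta-r)}\leqslant\varepsilon^2 .
\end{equation}
Let $\Pi$ project onto the strictly positive eigenspaces of $\sigma'-\Upsilon$. Its
range meets $\ker\sigma'$ only in $0$, so its rank is at most $D$. Taking the
maximum over projectors $Q$, we find
\begin{align*}
\tfrac12\|\sigma-\Upsilon\|_1=\max_Q\tr Q(\sigma-\Upsilon)
&\leqslant\varepsilon^2+\tr\Pi(\sigma'-\Upsilon)\\
&\leqslant\varepsilon^2+\tr\Pi(\sigma-\Upsilon')\\
&\leqslant\varepsilon^2+\|\sigma-\Ex\Upsilon'\|_1+\sqrt D\,\|\Ex\Upsilon'-\Upsilon'\|_2 .
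\end{align*}
Here the first inequality holds because $\Pi$ maximizes $\tr Q(\sigma'-\Upsilon)$,
and the last uses $\|\Pi\|_2\leqslant\sqrt D$. By \eqref{eq:sample}, the last line
has mean at most $13\varepsilon+2\varepsilon^2\leqslant15\varepsilon$. Some choice of
$U_1,\dots,U_M$ therefore has $\|\Upsilon-\sigma\|_1\leqslant30\varepsilon$. A partial
trace and the triangle inequality give
\[
\|\Upsilon^{B^nR^n}-\omega^{BR}\|_1\leqslant30\varepsilon,\qquad
\|\Upsilon-\pi^F\otimes\Upsilon^{B^nR^n}\|_1\leqslant60\varepsilon
\leqslant85\times2^{-\gamma n}.
\]
This is a conditional erasure protocol, and hence also a deconstruction protocol.

For (a), the hypothesis and \eqref{eq:compare} give $r_n\geqslant r_\infty>r_*$, so
we take $r=r_\infty$. If $H(A|B)\geqslant0$, the hypothesis follows from
\eqref{eq:compare}, because $I(A;R|B)\geqslant-H(A|BR)$. For (b), apply the result to
$\pi^{A'}\otimes\rho^{ABR}$ with $|A'|=|A|$ and with $A'A$ in the role of $A$. Then
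$H(A'A|B)=\log|A|+H(A|B)\geqslant0$, so the threshold $r_*$ of this state is
$I(A'A;R|B)=I(A;R|B)$. We again take $r$ to be the number $r_\infty$ computed from
$\rho$.
\end{proof}

It remains to show that the term $-H(A|BR)$ cannot be dropped.

\begin{theorem}\label{thm:lower}
Conditional erasure protocols without an ancilla whose error tends to zero satisfy
$\liminf_n(\log M)/n\geqslant-H(A|BR)$. The same holds for deconstruction protocols
without an ancilla, provided that the blocks $\bra j^R\rho^{BR}\ket k^R$, in a basis
of $R$, span all operators on $B$.
\end{theorem}

\begin{proof}
We use standard entropy inequalities \cite{wilde}. In particular, by Fannes'
inequality, two states in dimension $2^{O(n)}$ at trace distance $o(1)$ have
entropies that differ by $o(n)$. Mixing $M$ states adds at most $\log M$ to their
average entropy, so $H(A^nB^nR^n)_\Upsilon\leqslant nH(ABR)+\log M$. Also
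$H(B^nR^n)_\Upsilon=nH(BR)+o(n)$. Hence
\[
\log M\geqslant-nH(A|BR)+H(A^n|B^nR^n)_\Upsilon-o(n),
\]
and it suffices to show $H(A^n|B^nR^n)_\Upsilon\geqslant-o(n)$. For conditional
erasure this follows from Fannes' inequality, since $\Upsilon$ is close to a product
state.

For deconstruction, let $\Psi^{BRC}$ purify $\rho^{BR}$, and let
$\Theta\equiv\cR(\Psi^{\otimes n})$, a state on $A^nB^nR^nC^n$. Then
\[
\|\Theta^{A^nB^nR^n}-\Upsilon\|_1\leqslant2\,\err,\qquad
\|\Theta^{B^nR^n}-(\rho^{BR})^{\otimes n}\|_1\leqslant3\,\err .
\]
The marginal of $\Theta$ on the $j$th copy of $BRC$ is $\cN_j(\Psi)$, where the
channel $\cN_j^{B\to B}$ feeds $\rho^B$ into the other inputs of $\cR$ and keeps only
the output $B_j$. Thus $\|(\cN_j-\mathrm{id})(\rho^{BR})\|_1\leqslant3\,\err$. By the
spanning hypothesis, $\Delta\mapsto\|\Delta(\rho^{BR})\|_1$ is a norm on the
finite-dimensional space of linear maps $\Delta^{B\to B}$ on operators. So
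$\|\cN_j(\Psi)-\Psi\|_1\leqslant\kappa\,\err$, with $\kappa$ independent of $j$ and $n$.
As $\Psi$ is pure, $H(B_jR_jC_j)_\Theta\to0$ uniformly in $j$. Strong subadditivity,
nonnegativity of entropy and subadditivity now give
\[
H(A^n|B^nR^n)_\Theta\geqslant H(A^n|B^nR^nC^n)_\Theta
\geqslant-\sum_{j=1}^nH(B_jR_jC_j)_\Theta=-o(n).
\]
Fannes' inequality transfers this bound to $\Upsilon$.
\end{proof}

\noindent{\bf Remarks}:
\begin{itemize}
\item A single state refutes the unrestricted statement for both protocols. Let $B$
and $R$ be qubits, let $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$, and let $A$ purify
\[
\rho^{BR}=\tfrac12\ket\Phi\!\bra\Phi+\tfrac12\,\pi^B\otimes\ket0\!\bra0^R .
\]
The blocks are $\frac14(\ket j\!\bra k+\delta_{j0}\delta_{k0}\eye)$, which span all
operators on $B$. Since $\rho^B=\pi^B$ and $\rho^R=\mathrm{diag}(3/4,1/4)$, we have
$H(A|B)=H(R)-H(B)<0$. So $r_\infty<-H(A|BR)$ for $\alpha$ near $1$ and small
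$\delta$, and Theorem~\ref{thm:lower} applies. The conclusion of \cite{bbmw-prl}
already states that conditional erasure can need an ancilla, and leaves the question
open for deconstruction. This example settles it in the model of
Definition~\ref{def}.

\item Theorem~\ref{thm:main}(a) contains all cases established in
\cite{sharma-comment}. The error bound there includes the term
\[
8\exp\Big\{\tfrac{\alpha-1}{2\alpha}\big[|B||R|\log(n+1)-nH_\alpha(A|BR)
-\log M+\log|F|\big]\Big\}.
\]
As $|F|\geqslant1$, it decays exponentially only if
$r_\infty>-H_\alpha(A|BR)\geqslant-H(A|BR)$. Without an ancilla, we make no claim
at the boundary $r_\infty=-H(A|BR)$, or about deconstruction below it for states that
fail the spanning hypothesis. The theorem in \cite{sharma-comment} specifies no
exponent, and we do not claim that $\gamma$ matches the exponents inside its proof.

\item Part (a) also covers cases that the earlier proof misses. That proof requires
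$M\leqslant|F|^2$, which with the term above forces $r_\infty\geqslant-2H(A|BR)$. For
the three-qubit GHZ state this means $r_\infty\geqslant2$, whereas $r_*=1$. Rate $1$
can be checked by hand: on each copy, apply a CNOT from $B$ to $A$ and then a random
phase flip on $B$. (The ancilla rate quoted in \cite{bbmw-prl}, which comes from QSR,
is positive for this state. It is therefore not a lower bound under
Definition~\ref{def}.)

\item The ingredients have the following sources. The operator $K$ is the CountSketch
matrix \cite{countsketch} with complex phases. Clarkson and Woodruff
\cite{clarkson-woodruff} showed that CountSketch is nearly isometric on a fixed
subspace. Equation \eqref{eq:var} is a version, with side information $B$, of the
second moment proof of that fact by Meng and Mahoney and by Nelson and Nguyen (see
\cite[Theorem 9]{woodruff}). The idea of replacing a random non-unitary operator on
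$A^n$ by a unitary on $A^nB^n$ is in \cite{sharma-comment}, and polar decomposition is
also what underlies Uhlmann's theorem. Random Kraus operators are used for a related
simulation problem in \cite{kotowski}. Sampling from an erasing ensemble after
typical projection is the method of Groisman, Popescu and Winter
\cite[Propositions II.2 and III.2]{gpw}; we use a variance and a rank bound where they
use the operator Chernoff bound. The single-copy channels in
Theorem~\ref{thm:lower} follow the converse arguments for blind compression
\cite{koashi-imoto} and for approximate recoverability \cite{wakakuwa}.
\end{itemize}

\end{document}
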